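# Fundamental Limits of PhaseMax When the Sensing Vectors Are Adapted to the Initial Guess

Claude

*Autonomous unpublished manuscript*

**Abstract.** With Gaussian sensing vectors, real-valued PhaseMax needs an oversampling ratio of about $\pi/(\sqrt3\rho)$ when the initial guess has a small cosine similarity $\rho$ with the signal. We determine how far this can be reduced when the law of the sensing vectors may depend on the guess. The designed vectors must be i.i.d., isotropic and of equal length, and the signal is uniformly random among those with similarity $\rho$. If the vectors are realized exactly, the optimal threshold is $2$. This holds even when $\rho$ vanishes with the dimension $n$, provided $n\rho\to\infty$. If each vector carries an independent Gaussian perturbation of relative size $\eta$, known to the decoder, every design needs a ratio of order at least $(\eta/\rho)^{2/3}$. Spatially coupled designs attain this order as $\rho\to0$, both for fixed $\eta>0$ and for $\eta=\rho^\beta$ with $0<\beta<1$. For $\beta>1$ a bounded ratio suffices.

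## I. Introduction

Consider recovering $\xi\in\mathbb R^n$, up to sign, from the magnitudes $y_i=|a_i^T\xi|$, $1\le i\le m$. Given a unit vector $v$ as an initial guess, the PhaseMax method of Bahmani and Romberg [1] and Goldstein and Studer [2] solves
$$
\max_x\ v^Tx\quad\text{subject to}\quad |a_i^Tx|\le y_i,\quad 1\le i\le m. \tag{1}
$$
We say that PhaseMax *succeeds* if $\xi$ is the unique solution. The relevant parameters are the oversampling ratio $\alpha=\lim m/n$ and the cosine similarity $\rho=v^T\xi/\|\xi\|>0$.

For standard Gaussian sensing vectors, Dhifallah and Lu [3] used the replica method to predict a phase transition at the root $\alpha_c(\rho)>2$ of
$$
(\pi/\alpha)\cot(\pi/\alpha)=1-\rho^2,\qquad\text{so that}\quad \alpha_c(\rho)\sim\frac{\pi}{\sqrt3\,\rho}\quad(\rho\to0). \tag{2}
$$
This sharpened a sufficient condition in [2]. The prediction was proved in [4], and the complex case was analyzed in [5].

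In these results the sensing vectors are drawn without regard to the guess. Yet the guess may be known before any measurement is taken. For example, nonnegativity, a source of prior knowledge mentioned in [3], suggests the normalized all-ones vector. How much of the cost in (2) comes from ignoring the guess when choosing the measurements?

The question needs a constraint. Adding a huge multiple of $v$ to every sensing vector reveals all the missing signs, much as a reference does in holography [6]. We therefore require isotropy, so that $v$ receives no more energy than any other direction. We also require equal lengths, because rescaling a sensing vector does not change (1). Finally, we allow each designed vector to be realized only up to a Gaussian perturbation of relative size $\eta$.

Let $\alpha^*(\rho,\eta)$ be the best threshold over i.i.d. designs of this kind, for a uniformly random signal with similarity $\rho$. Our main results are
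$$
\alpha^*(\rho,0)=2\quad(0<\rho<1),\qquad
\alpha^*(\rho,\eta)\asymp\max\big\{1,(\eta/\rho)^{2/3}\big\}. \tag{3}
$$
The second relation holds as $\rho\to0$, either with $\eta\in(0,1]$ fixed or with $\eta=\rho^\beta$ for a fixed positive $\beta\ne1$. So exact realization removes the dependence on the quality of the guess. At any fixed positive perturbation level, the exponent in (2) can be lowered from $1$ to $2/3$ and no further.

The constructions borrow the idea of a seed and a propagating wave from spatial coupling [7], [8]. In compressed sensing that idea helps message passing, while the experiments in [9] found no gain for $\ell_1$ reconstruction. Here it helps the linear program itself. Passing sign information between parts of a signal is also familiar from polarization methods [10]. Our propagation step uses the symmetry argument of [2].

Section II states the assumptions and the two main theorems. Section III gives a simple design with an exact threshold formula. Section IV concludes, and the appendix contains the proofs.

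## II. Main Results

### A. Technical Assumptions

**(A.1)** The sensing vectors are $a_i=u_i+\eta w_i$ with $\eta\in[0,1]$. The $u_i$ are i.i.d. from a law $\mu_n$, called the *design*, which satisfies $\|u_i\|=\sqrt n$ and $\mathbb E u_iu_i^T=I$. The $w_i$ are i.i.d. standard normal vectors, independent of the $u_i$. Program (1) uses the realized $a_i$ and exact magnitudes.

**(A.2)** $m/n\to\alpha\in(0,\infty)$ as $n\to\infty$.

**(A.3)** The design may depend on $v,\alpha,\rho$ and $\eta$.

**(A.4)** Up to scale, $\xi=\gamma v+\zeta$ with $\gamma=\rho/\sqrt{1-\rho^2}$. The vector $\zeta$ is uniform on the unit sphere of $v^\perp$ and independent of all $u_i,w_i$.

The uniform design gives rotation-invariant sensing vectors and hence the threshold (2). One may replace (A.4) by an arbitrary fixed signal with similarity $\rho$, provided one common random rotation about $v$ is applied to the design. The sensing vectors are then i.i.d. conditionally on that rotation.

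"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. For fixed $\rho$ and $\eta$, we define $\alpha^*(\rho,\eta)$ as the infimum of those $\alpha$ for which some sequence of designs succeeds w.h.p.

### B. Exactly Realized Sensing Vectors

**Theorem 1.** *Assume (A.1)–(A.4) with $\eta=0$, and let $\rho=\rho_n\in(0,1)$.*

*(a) If $\alpha>2$ and $n\rho_n\to\infty$, there are designs under which PhaseMax succeeds w.h.p. The same designs work uniformly over all similarities in $[\rho_n,1)$.*

*(b) If $\alpha<2$, the success probability tends to zero for every sequence of designs. This part also holds for $\eta>0$.*

*(c) If $n\rho_n$ is bounded, the success probability stays bounded away from one for every $\alpha$ and every sequence of designs.*

Part (b) is a short consequence of an inequality of Wagner and Welzl [11]. The main point is that isotropic designs attain it.

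A signal drawn uniformly from the whole sphere has, up to sign, similarity at least $n^{-3/4}$ with $v$ w.h.p. Part (a) therefore applies even when the guess carries no information about the signal.

### C. Perturbed Sensing Vectors

**Theorem 2.** *There are absolute constants $c,C>0$ with the following properties. Fix $0<\rho\le1/2$ and $0<\eta\le1$, and assume (A.2) and (A.4).*

*(a) Let the sensing matrix be $U+\eta W$. Here $W$ is standard Gaussian, and $U$ is any random matrix independent of $W$ with $\mathbb E\|Uv\|^2\le m$. Suppose that*
$$
1\le\alpha\le c\,(\eta/\rho)^{2/3}. \tag{4}
$$
*Then for large $n$, with probability at least $1/2$, either (1) is unbounded or every solution $\hat x$ satisfies $\min_\pm\|\hat x\pm\xi\|^2/\|\xi\|^2\ge\rho^2/4$.*

*(b) There are designs satisfying (A.1) and (A.3) under which PhaseMax succeeds w.h.p. whenever*
$$
\alpha\ge C\qquad\text{and}\qquad\alpha^{3/2}\ge C\,\eta^{1-C/\log\alpha}/\rho. \tag{5}
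$$

Part (a) covers every design in (A.1), but it needs neither independent rows nor equal lengths. It restricts only the energy along $v$.

The second relation in (3) follows from Theorems 1(b) and 2:

- For fixed $\eta$, the factor $\eta^{-C/\log\alpha}$ tends to one as $\alpha\to\infty$.
- For $\eta=\rho^\beta$ with $\beta<1$, this factor is bounded in terms of $\beta$ once $\alpha\ge(\eta/\rho)^{2/3}$.
- For $\beta>1$, condition (5) holds with a constant $\alpha$ depending on $\beta$.

The exponent has a simple explanation. PhaseMax fails when some nonzero vector orthogonal to $v$ has the same measurement signs as $\xi$. The candidate $\zeta$ gets a few signs wrong, and isotropy limits its total squared violation to order $\rho^2m$. The remaining constraints leave enough room to repair a squared violation of order $\eta^2n/\alpha^2$. These two quantities balance at $\alpha^3\asymp\eta^2/\rho^2$.

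## III. An Explicit Design

The exponent $2/3$ already appears if one changes a single coordinate of the Gaussian ensemble. Let
$$
a_i=b_iv+q_i, \tag{6}
$$
where $q_i$ is standard normal on $v^\perp$, $b_i$ has a fixed law with mean zero and variance one, and all these variables are independent. The vectors (6) are isotropic. Their lengths concentrate at $\sqrt n$, as in the Gaussian case, but are not exactly equal. Write $\varphi$ for the standard normal density.

**Theorem 3.** *Let $z,h$ be standard normal and let $b$ have the law of $b_i$, all independent. Define $\alpha_b(\rho)$ by*
$$
\frac1{\alpha_b(\rho)}=\min_{t\in\mathbb R}\ \mathbb E\big(h-tz\operatorname{sign}(z+\gamma b)\big)_+^2. \tag{7}
$$
*Under (6), for every deterministic signal with fixed similarity $\rho\in(0,1)$, PhaseMax succeeds w.h.p. if $\alpha>\alpha_b(\rho)$ and fails w.h.p. if $\alpha<\alpha_b(\rho)$. As $\rho\to0$, the infimum over the laws of $b$ satisfies*
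$$
\inf_b\alpha_b(\rho)\sim\Big(\frac{\pi^2}{3\kappa}\Big)^{1/3}\rho^{-2/3},
\qquad
\kappa=\max_{d>0}\frac1{d^2}\int_0^dz^2\varphi(z)\,dz. \tag{8}
$$
*If $d_*$ is a maximizer, an asymptotically optimal law takes $b=\pm d_*/\gamma$ with total probability $\gamma^2/d_*^2$, and $b=0$ otherwise.*

Formula (7) follows from the argument that Candès and Sur [12] used for separability in logistic regression. For Gaussian $b$ it describes the transition (2).

Numerically, $d_*\approx1.37$ and $\kappa\approx0.107$, so the leading term in (8) is about $3.13\rho^{-2/3}$. At $\rho=10^{-3}$ this is about $313$, compared with about $1814$ in (2). The optimal law spends the entire energy along $v$ on a small fraction of the measurements.

## IV. Conclusion

For i.i.d. isotropic designs adapted to the initial guess and a random signal, the optimal PhaseMax threshold is $2$ under exact realization. Under a fixed Gaussian perturbation it is of order $\rho^{-2/3}$.

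We have not matched the constants in Theorem 2, or determined the order at $\eta=\rho$. We also do not know whether the threshold $2$ can be attained for every signal by one isotropic law, without a common random rotation.

## Appendix: Technical Details

### A. Preliminaries

Let $P$ be the projection onto $v^\perp$, and put $s_i=\operatorname{sign}(a_i^T\xi)$. Almost surely no $s_i$ is zero. A *witness* is a nonzero $x\in v^\perp$ with $s_ia_i^Tx\ge0$ for all $i$.

**Lemma 1.** *PhaseMax succeeds if and only if there is no witness.*

*Proof.* Let $\mathcal C=\{x:s_ia_i^Tx\ge0\text{ for all }i\}$. The feasible directions of (1) at $\xi$ form the cone $-\mathcal C$. Thus success means that $v^Tx>0$ on $\mathcal C\setminus\{0\}$, which a witness contradicts. Conversely, if $x\in\mathcal C\setminus\{0\}$ and $v^Tx\le0$, then $x-(v^Tx/\gamma)\xi$ lies in $\mathcal C\cap v^\perp$. It is nonzero because $-\xi\notin\mathcal C$. ∎

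In particular, adding measurements preserves success.

**Lemma 2.** *A measure $\nu$ on the sphere of radius $\sqrt n$ with $\int uu^Td\nu\preceq I$ can be completed to a design by adding mass.*

*Proof.* Write $I-\int uu^Td\nu=\sum_k\ell_kf_kf_k^T$ with $f_k$ orthonormal and $\ell_k\ge0$. Add mass $\ell_k/n$ at $\sqrt nf_k$. The second moment becomes $I$, and taking traces shows that the total mass is one. ∎

We use the following published results.

**(T1)** (Wendel [13].) Let $X_1,\dots,X_N\in\mathbb R^k$ be independent, symmetric and almost surely in general linear position. The probability that some $x\ne0$ has $X_i^Tx\ge0$ for all $i$ equals $\mathbb P\{\mathrm{Bin}(N-1,\tfrac12)\le k-1\}$.

**(T2)** (Wagner and Welzl [11].) The convex hull of $N$ i.i.d. absolutely continuous vectors in $\mathbb R^k$ contains the origin with probability at most $\mathbb P\{\mathrm{Bin}(N-1,\tfrac12)\ge k\}$.

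**(T3)** (Šidák [14].) Under a centered Gaussian law, the probability of an intersection of symmetric slabs is at least the product of their probabilities.

**(T4)** (Gordon [15].) Let $T$ be a compact subset of the centered ball of radius $R$. For a standard Gaussian matrix $G$ with $k$ rows and a standard normal vector $g$,
$$
\mathbb E\min_{\|\lambda\|=1}\max_{p\in T}\lambda^TGp\ \ge\ \mathbb E\max_{p\in T}g^Tp-R\sqrt k.
$$

**(T5)** (Long; see Balcan and Long [16].) There is an absolute constant $C_0$ with the following property. Given $M\ge C_0n$ i.i.d. nonzero rotation-invariant sensing vectors and a fixed $\xi$, w.h.p. every nonzero $x$ satisfying their sign constraints makes an angle at most $C_0n/M$ with $\xi$.

**(T6)** (Amelunxen et al. [17].) Let $\mathcal K\subset\mathbb R^m$ be a closed convex cone, and let $D=\mathbb E\operatorname{dist}^2(g,\mathcal K)$. A uniformly random $k$-dimensional subspace meets $\mathcal K\setminus\{0\}$ w.h.p. if $(k-D)/\sqrt m\to\infty$. It misses that set w.h.p. if $(k-D)/\sqrt m\to-\infty$.

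We also use Gaussian concentration, the Vapnik–Chervonenkis (VC) inequality, and the high-probability bound $O(\sqrt M+\sqrt k)$ on the norm of an $M\times k$ matrix with independent isotropic sub-Gaussian rows [18]. Primed constants are positive, independent of $n$, and may change from line to line. In Sections C and D they are absolute.

### B. Proof of Theorem 1

*The design for part (a).* Fix $\alpha'\in(2,\alpha)$. Choose $\delta>0$ and $r>1$ such that, with $\lambda=1/(1+\delta^2)$,
$$
\alpha'\lambda(1-2\delta)>2r. \tag{9}
$$
Split $v^\perp$ into orthogonal blocks $B_0,\dots,B_L$ of nondecreasing dimensions $k_j$, with
$$
k_0\asymp\sqrt{n\rho_n},\qquad k_j=(1+o(1))k_0r^j\ \text{ uniformly in }j.
$$
Such dimensions are obtained by rounding a geometric progression with sum $n-1$. Then $k_0\to\infty$ and $k_L\asymp n$.

Let $P_j$ project onto $B_j$. The symbol $\theta_j$ denotes a uniform unit vector of $B_j$, drawn independently for each block and each measurement. Define $\nu$ by the following types of vectors, each rescaled to length $\sqrt n$:

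- For $0\le j<L$, the type $\theta_j+\delta\theta_{j+1}$ has mass $\lambda k_j/n$.
- For each $f$ in a fixed orthonormal basis of $B_L$, the three types $f+v/\sqrt n$, $\ f-v/\sqrt n$ and $f+n^{-2}\theta_0$ have mass $\lambda/(3n)$ each.

All cross terms in $\int uu^Td\nu$ vanish. Its eigenvalue along $v$ is at most $2\lambda/3$. On $B_0$ its eigenvalues are at most $\lambda(1+n^{-3})$, and on the other blocks they are at most $\lambda(1+\delta^2)=1$. For large $n$, Lemma 2 completes $\nu$ to a design.

Since adding measurements preserves success, it suffices to treat a Poisson number of measurements with mean $\alpha'n$. The numbers of measurements of the different types are then independent Poisson variables. We show that w.h.p. any $x\in v^\perp$ satisfying all the sign constraints vanishes on each block in turn.

*The seed.* Call a basis vector $f$ of $B_L$ *useful* if all three of its types are sampled and
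$$
n^{-2}<|f^T\zeta|<\gamma/\sqrt n.
$$
Write $\zeta=g/\|g\|$ with $g$ standard normal on $v^\perp$. W.h.p. $\sqrt n/2\le\|g\|\le2\sqrt n$. In that case the displayed inequalities hold whenever $2n^{-3/2}<|f^Tg|<\rho_n/2$, since $\gamma\ge\rho_n$. These events are independent across $f$ and have probability at least $c'\rho_n$. Hence w.h.p. there are at least $c'n\rho_n$ useful vectors.

For a useful $f$, the first two types have signs $+1$ and $-1$. Since $x\perp v$, they force $f^Tx=0$. The third type has sign $\operatorname{sign}(f^T\zeta)$, so it gives
$$
\operatorname{sign}(f^T\zeta)\,\theta_0^Tx\ge0.
$$
These are at least $c'n\rho_n\gg k_0$ constraints with independent uniform normals in $B_0$. By (T1), w.h.p. they imply $P_0x=0$.

*Propagation.* Chi-square tail bounds and the geometric growth of $k_j$ show that w.h.p. $n\|P_j\zeta\|^2/k_j\in[1/2,2]$ for all $j$. Condition on such a $\zeta$.

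Call a measurement of type $\theta_j+\delta\theta_{j+1}$ *good* if $|\theta_j^T\zeta|>\delta|\theta_{j+1}^T\zeta|$. Rescaled coordinates of uniform unit vectors are asymptotically normal. Therefore, uniformly in $j$, a measurement is good with probability at least
$$
1-\tfrac2\pi\arctan(2\delta)-o(1)\ge1-2\delta.
$$
By (9), there is a fixed $\epsilon>0$ such that at least $(2+\epsilon)k_{j+1}$ of these measurements are good, except with probability $e^{-c'k_j}$.

A good measurement has sign $s=\operatorname{sign}(\theta_j^T\zeta)$, and goodness is unchanged under $\theta_{j+1}\mapsto-\theta_{j+1}$. Condition on the vectors $\theta_j$ and on which measurements are good. The vectors $s\theta_{j+1}$ of the good measurements are then independent, symmetric and in general position.

If $P_jx=0$, these measurements require $s\theta_{j+1}^Tx\ge0$. By (T1), this forces $P_{j+1}x=0$, outside an event of probability $e^{-c'k_j}$ that does not depend on $x$. The exceptional probabilities sum to $o(1)$. So w.h.p. there is no witness. The argument used $\gamma$ only through $\gamma\ge\rho_n$, which proves (a) and its uniformity.

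*Part (b).* By Lemma 1, success implies that the origin is interior to the convex hull of the vectors $s_iPa_i$ in $v^\perp$. Given $\zeta$, these vectors are i.i.d. The interior event is open, so (T2) bounds its probability for arbitrary laws: add Gaussian noise of vanishing variance and apply Fatou's lemma. The success probability is therefore at most $\mathbb P\{\mathrm{Bin}(m-1,\frac12)\ge n-1\}$, which tends to zero for $\alpha<2$.

*Part (c).* Put $b_i=a_i^Tv$ and $z_i=a_i^T\zeta$. If $|z_i|>\gamma|b_i|$ for all $i$, then $\zeta$ is a witness.

Isotropy gives $\mathbb P\{b_i^2>n/2\}\le2/n$. Given any $a_i$ with $b_i^2\le n/2$, the variable $z_i$ has density at most $C'$. Thus $\mathbb P\{|z_i|\le\gamma|b_i|\}\le C'\gamma+2/n$. Conditional independence given $\zeta$ and Jensen's inequality show that $\zeta$ is a witness with probability at least $(1-C'\gamma-2/n)^m$. This is bounded below when $n\rho_n$ is bounded. ∎

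### C. Proof of Theorem 2(a)

Again put $b_i=a_i^Tv$ and $z_i=a_i^T\zeta$, and write $u_i,w_i$ for the rows of $U,W$. Define
$$
F=\{i:|z_i|<2\gamma|b_i|\},\qquad V=\big(\{v,\zeta\}\cup\{u_i:i\in F\}\big)^\perp,
$$
$$
K=\{e\in V:|a_i^Te|\le|z_i|/2\ \text{ for all }i\notin F\}.
$$

*Step 1: reduction.* It suffices to find $e\in K$ such that
$$
\eta\,w_i^Te=\gamma b_i-z_i\qquad(i\in F). \tag{10}
$$
Indeed, set $x=\zeta-\gamma v+e$. For $i\in F$ we have $a_i^Tx=0$. For $i\notin F$ we have $s_i=\operatorname{sign}z_i$ and $y_i\ge|z_i|/2$, so
$$
0\le s_ia_i^Tx\le2|z_i|\le4y_i.
$$
Hence $\xi-x/2$ is feasible, with objective value $3\gamma/2$. Every solution then satisfies $\|\hat x\pm\xi\|\ge\gamma/2=\rho\|\xi\|/2$, as claimed.

*Step 2: three estimates.* Since $\mathbb E\|b\|^2\le2m$, we have $\|b\|\le4\sqrt m$ with probability at least $7/8$. The right side of (10) then has norm at most $12\gamma\sqrt m$.

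Given $U,\zeta$ and $Wv$, each $z_i$ is normal with variance $\eta^2$. Therefore $\mathbb E|F|\le C'\gamma m/\eta$. By (4) and $\alpha\le\alpha^{3/2}$, a small enough $c$ ensures that $|F|\le n/25$ with probability at least $7/8$.

Finally, set
$$
t_i=\frac{\sqrt n|z_i|}{\|Pa_i\|},\qquad
\ell(t)=-\log\mathbb P\{|N(0,1)|\le t\},\qquad
\Lambda=\sum_{i\notin F}\ell\Big(\frac{t_i}{2\tau}\Big).
$$
Given the sensing matrix, each $t_i$ has density at most $C'$. The function $\ell$ is nonnegative and integrable on $(0,\infty)$, so $\mathbb E\Lambda\le C'\tau m$. Take $\tau=c_1/\alpha$ with a small absolute constant $c_1$. Then $\Lambda\le n/8$ with probability at least $7/8$.

Condition on $U,\zeta,Wv,W\zeta$ and on the rows $w_i$ with $i\notin F$. This determines $K$, the right side of (10), and the three events above. Assume that all three events hold. Let $G$ be the restriction to $V$ of the rows $w_i$, $i\in F$. It is still a standard Gaussian matrix.

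*Step 3: the width of $K$.* Let $\widetilde K=(\sqrt n/\tau)K$, and let $T$ be its intersection with the ball of radius $\sqrt n$. For $g$ standard normal on $V$, (T3) gives $\mathbb P\{g\in\widetilde K\}\ge e^{-\Lambda}$. Gaussian concentration for the $1$-Lipschitz function $d(g)=\operatorname{dist}(g,\widetilde K)$ then yields
$$
\mathbb E\,d(g)\le\sqrt{2\Lambda}\le\sqrt n/2.
$$
The projection $p$ of $g$ onto $\widetilde K$ satisfies $\|p\|\le\|g\|$ and $g^Tp\ge\|g\|(\|g\|-d(g))$. Also, $\min\{1,\sqrt n/\|g\|\}\,p$ lies in $T$. Consequently,
$$
\mathbb E\max_{p\in T}g^Tp\ \ge\ \mathbb E\min\{\|g\|^2,n\}-\sqrt n\,\mathbb E\,d(g)\ \ge\ \dim V-\sqrt{2n}-n/2\ \ge\ (0.46-o(1))n.
$$

*Step 4: solving (10).* If $F$ is empty, take $e=0$. Otherwise $\sqrt{n|F|}\le n/5$, so (T4) gives
$$
\mathbb E\min_{\|\lambda\|=1}\max_{p\in T}\lambda^TGp\ge(0.26-o(1))n.
$$
This min–max is a $\sqrt n$-Lipschitz function of $G$, so it exceeds $n/4$ w.h.p. The compact convex set $GT$ then contains the centered ball of radius $n/4$. Thus $\eta GK$ contains the centered ball of radius $c_1\eta\sqrt n/(4\alpha)$.

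For small enough $c$, condition (4) makes this radius larger than $12\gamma\sqrt m$. So (10) is solvable with probability at least $5/8-o(1)$. ∎

### D. Proof of Theorem 2(b)

*Step 1: the design.* Let $R=\alpha/C_1$, where $C_1$ is a large absolute constant fixed in Step 3. Taking $C$ large ensures $R\ge\sqrt\alpha\ge2$. Let $L\ge0$ be the largest integer with $R^{-L}/4\ge\rho^2$. It does not depend on $n$.

Choose orthogonal subspaces $B_0,\dots,B_L$ of $v^\perp$ with dimensions $k_j=\lfloor R^{j-L}n/4\rfloor$. They need not span $v^\perp$. With $\theta_j$ and $P_j$ as before, use the following groups of vectors, rescaled to length $\sqrt n$:

- The dense group consists of uniform vectors on the sphere and has mass $1/4$.
- Group $0$ consists of the vectors $\theta_0\pm v/(\rho\sqrt n)$, with a fair sign, and has mass $\rho^2/4$.
- For $1\le j\le L$, group $j$ consists of the vectors $\theta_{j-1}+\theta_j$ and has mass $k_{j-1}/(4n)$.

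Each of the three items contributes at most $(1/4+o(1))I$ to the second moment, so Lemma 2 applies. By the choice of $L$, the number $M_j$ of measurements in group $j$ satisfies, w.h.p.,
$$
M_j\ge C_1k_j/5,\qquad M_j\ge\rho^2\alpha n/5. \tag{11}
$$
Put $N_j(x)=\sqrt{n/k_j}\,\|P_jx\|$ and $N_{-1}=0$. W.h.p. $N_j(\zeta)=1+o(1)$ for $0\le j\le L$, and we condition on such a $\zeta$.

*Step 2: a witness is large on the last block.* Apply (T5) to the dense group. W.h.p. every unit witness $x$ satisfies $\|x-\xi/\|\xi\|\|\le C'/\alpha$. Projecting onto $v$ and onto $v^\perp$ gives
$$
\rho\le C'/\alpha,\qquad x=\sqrt{1-\rho^2}\,\zeta+e,\qquad\|e\|\le C'/\alpha. \tag{12}
$$
Since $k_L\sim n/4$, it follows for large $C$ that $N_L(x)\ge1/2$.

*Step 3: each block is controlled by the previous one.* A sensing vector in group $j$ has the form
$$
a=p+\sigma\sqrt n\,\theta_j+\eta w.
$$
For $j=0$ we have $\sigma=1-o(1)$ and $p=\pm\sigma v/\rho$. For $j\ge1$ we have $\sigma=1/\sqrt2$ and $p=\sqrt{n/2}\,\theta_{j-1}$. Write $a^T\xi=X+Z$, where
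$$
X=p^T\xi+\eta\gamma\,w^Tv,\qquad Z=\sigma\sqrt n\,\theta_j^T\zeta+\eta\,w^T\zeta.
$$
The variable $X$ is independent of $(\theta_j,w^T\zeta)$. Both $\mathbb P\{|X|>1/2\}$ and $\mathbb P\{|Z|<1/2\}$ are bounded below by absolute constants. Hence the event $\mathcal E=\{|X|>|Z|\}$ has probability at least an absolute constant $c_2>0$. On $\mathcal E$ the measurement sign is $s=\operatorname{sign}X$.

For $x\in v^\perp$, define
$$
Z_x=\sigma\sqrt n\,\theta_j^Tx+\eta\sqrt{1-\rho^2}\,w^T\zeta.
$$
Negating $(\theta_j,w^T\zeta)$ preserves $\mathcal E$ and $X$, and negates $Z_x$. Moreover, when $N_j(x)>0$, the ratio $Z_x/N_j(x)$ has density at most $C'$. So, for a small absolute constant $c_3$,
$$
\mathbb P\{sZ_x\le-c_3N_j(x)\}\ \ge\ \tfrac12\big(c_2-\mathbb P\{|Z_x|<c_3N_j(x)\}\big)\ \ge\ c_2/4.
$$
As $x$ varies, these events are half-spaces in the variable $s(\theta_j,w^T\zeta)\in\mathbb R^{k_j+1}$. By the VC inequality, w.h.p. all their empirical frequencies are within $C'\sqrt{k_j/M_j}$ of their probabilities. Using (11), fix $C_1$ so that this error is at most $c_2/8$.

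Now let $x$ be a unit witness. By (12), $a^Tx=p^Tx+Z_x+\eta w^Te$. Since $sa^Tx\ge0$, at least $c_2M_j/8$ measurements in the group satisfy
$$
|p^Tx|+\eta|w^Te|\ge c_3N_j(x).
$$
The matrix norm bounds give, w.h.p. and uniformly in $x$ and $e$, with sums over the group,
$$
\Big(\sum_i(p_i^Tx)^2\Big)^{1/2}\le C'\sqrt{M_j}\,N_{j-1}(x),\qquad
\Big(\sum_i(w_i^Te)^2\Big)^{1/2}\le C'\big(\sqrt{M_j}+\sqrt n\big)\|e\|.
$$
For $j=0$ the first sum vanishes, because $x\perp v$. By (11) and (12), $1+\sqrt{n/M_j}\le C'/(\rho\sqrt\alpha)$. Combining these bounds, we obtain an absolute constant $C_2\ge2$ with
$$
N_j(x)\le C_2\Big(N_{j-1}(x)+\frac{\eta}{\rho\alpha^{3/2}}\Big),\qquad0\le j\le L. \tag{13}
$$

*Step 4: contradiction.* Condition (5) implies $R^L\le\rho^{-2}\le\alpha^3\eta^{-2}$. Since $R\ge\sqrt\alpha$, we get $L\le6+4\log(1/\eta)/\log\alpha$. Iterating (13) gives
$$
N_L(x)\le2C_2^{L+1}\frac{\eta}{\rho\alpha^{3/2}}\le2C_2^7\,\frac{\eta^{1-4\log C_2/\log\alpha}}{\rho\alpha^{3/2}}.
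$$
If $C$ in (5) is large enough, this is less than $1/2$, contradicting Step 2. So w.h.p. there is no witness. ∎

### E. Proof of Theorem 3

*The threshold.* We follow [12]. Taking $t=0$ in (7) shows that $\alpha_b\ge2$. Since success is monotone in the measurements, we may assume $\alpha>1$.

Write $\xi=\gamma v+\zeta$ with $\zeta$ a unit vector in $v^\perp$. Let $z_i=q_i^T\zeta$ and $Y_i=z_i\operatorname{sign}(z_i+\gamma b_i)$. For $x=t\zeta+e$ with $e\perp v,\zeta$, the sign constraints read $tY+He\ge0$. Here $H$ is an $m\times(n-2)$ standard Gaussian matrix independent of $Y$.

W.h.p. $Y$ has entries of both signs. A witness then exists exactly when the range of $H$ meets $\mathcal K=\mathbb R_+^m+\mathbb RY$ outside the origin. For this cone, the quantity in (T6) is
$$
D=\mathbb E\Big[\min_t\sum_i(h_i-tY_i)_+^2\ \Big|\ Y\Big].
$$
The convex functions $m^{-1}\sum_i(h_i-tY_i)_+^2$ converge pointwise to $Q(t)=\mathbb E(h-tY_1)_+^2$. This limit is coercive, so the minima converge too. They are bounded by $m^{-1}\sum_i h_i^2$ and hence converge in $L^1$. Thus $D/m\to\min Q$ in probability, and (T6) gives the threshold (7).

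*The optimal law.* Since $Q$ is convex and $\mathbb EY_1\ge0$, its minimum is attained at some $t\ge0$. Let $\psi(u)=\mathbb E(h-u)_+^2$ and $\Delta(u)=\psi(-u)-\psi(u)$. The identity $\Delta'(u)=2\mathbb E|h+u|$ gives $u^2\le\Delta(u)\le u^2+2u$ for $u\ge0$.

We have $Y_1=-|z_1|$ when $z_1$ lies between $0$ and $-\gamma b_1$, and $Y_1=|z_1|$ otherwise. Therefore
$$
Q(t)=\mathbb E\psi(t|z|)+\mathbb E\int_0^{\gamma|b|}\Delta(tz)\varphi(z)\,dz.
$$
The first term is positive and decreasing in $t$. Because $\int_0^\infty\psi=2\varphi(0)/3$, it is at most $2/(3\pi t)$ and is asymptotic to that bound as $t\to\infty$. For every law with $\mathbb Eb^2=1$, it follows that
$$
Q(t)\le\frac2{3\pi t}+\kappa\gamma^2t^2+\gamma^2t.
$$
Taking $t=(3\pi\kappa\gamma^2)^{-1/3}$ gives $\min Q\le(1+o(1))(3\kappa\gamma^2/\pi^2)^{1/3}$ as $\gamma\to0$, uniformly over these laws.

For the law stated in the theorem, $Q(t)\ge\mathbb E\psi(t|z|)+\kappa\gamma^2t^2$. Since $\min Q\to0$, the minimizer tends to infinity. Hence
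$$
\min Q\ge(1-o(1))\min_{t>0}\Big(\frac2{3\pi t}+\kappa\gamma^2t^2\Big)=(1-o(1))\Big(\frac{3\kappa\gamma^2}{\pi^2}\Big)^{1/3}.
$$
As $\gamma\sim\rho$, this proves (8). ∎

## References

[1] S. Bahmani and J. Romberg, "Phase retrieval meets statistical learning theory: A flexible convex relaxation," arXiv:1610.04210.

[2] T. Goldstein and C. Studer, "PhaseMax: Convex phase retrieval via basis pursuit," arXiv:1610.07531.

[3] O. Dhifallah and Y. M. Lu, "Fundamental limits of PhaseMax for phase retrieval: A replica analysis," arXiv:1708.03355.

[4] O. Dhifallah, C. Thrampoulidis, and Y. M. Lu, "Phase retrieval via polytope optimization: Geometry, phase transitions, and new algorithms," arXiv:1805.09555.

[5] F. Salehi, E. Abbasi, and B. Hassibi, "A precise analysis of PhaseMax in phase retrieval," arXiv:1801.06609.

[6] D. A. Barmherzig, J. Sun, P.-N. Li, T. J. Lane, and E. J. Candès, "Holographic phase retrieval and reference design," *Inverse Problems*, vol. 35, 2019.

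[7] F. Krzakala, M. Mézard, F. Sausset, Y. Sun, and L. Zdeborová, "Statistical-physics-based reconstruction in compressed sensing," *Phys. Rev. X*, vol. 2, 2012.

[8] D. L. Donoho, A. Javanmard, and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," arXiv:1112.0708.

[9] A. Javanmard and A. Montanari, "Subsampling at information theoretically optimal rates," arXiv:1202.2525.

[10] B. Alexeev, A. S. Bandeira, M. Fickus, and D. G. Mixon, "Phase retrieval with polarization," *SIAM J. Imaging Sci.*, vol. 7, 2014.

[11] U. Wagner and E. Welzl, "A continuous analogue of the upper bound theorem," *Discrete Comput. Geom.*, vol. 26, 2001.

[12] E. J. Candès and P. Sur, "The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression," arXiv:1804.09753.

[13] J. G. Wendel, "A problem in geometric probability," *Math. Scand.*, vol. 11, 1962.

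[14] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, vol. 62, 1967.

[15] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, vol. 50, 1985.

[16] M.-F. Balcan and P. M. Long, "Active and passive learning of linear separators under log-concave distributions," in *Proc. COLT*, 2013.

[17] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, vol. 3, 2014.

[18] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
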